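# CONTINUOUS DIFFERENTIABILITY IN OPTIMAL CONTROL OF STATIC PLASTICITY FOR TYPICAL HETEROGENEOUS MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of static elastoplasticity with linear kinematic hardening is commonly treated as a nonsmooth problem. It is shown that the nonsmoothness is absent for typical heterogeneous materials. Suppose that the von Mises yield stress, or the shear modulus of an isotropic material, is typical of Hölder order $s<1$, in the sense of Baire category, prevalence, or lognormal Matérn fields. Then strict complementarity holds for all square integrable loads simultaneously, and the control-to-state map is continuously Fréchet differentiable on the entire control space. This fails for every von Mises material with Lipschitz coefficients. For boundary control, however, it holds for typical $C^\infty$ heterogeneities.

The positive results extend to all semialgebraic yield sets if a prestrain or a dead load is typical. For constant elasticity and hardening tensors, a yield stress of Weierstrass type and a Gröger regular domain, the derivative is Hölder continuous on bounded sets. In the smooth von Mises cases, C-stationarity reduces to the classical first-order condition with unique multipliers.

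## 1 Introduction

This paper concerns the way in which an elastoplastic body depends on its loads. In the static von Mises model with linear kinematic hardening, the stress $\sigma$, back stress $\chi$, displacement $u$ and plastic multiplier $\lambda$ satisfy

$$
\begin{aligned}
&\mathbb C^{-1}\sigma-\varepsilon(u)+\lambda\xi=0,\qquad \mathbb H^{-1}\chi+\lambda\xi=0,\qquad \xi=(\sigma+\chi)^D,\\
&0\le\lambda\ \perp\ r-|\xi|\ge0,\qquad -\operatorname{div}\sigma=f\quad\text{in }\Omega,
\end{aligned}\tag{1.1}
$$

with $u=0$ on $\Gamma_D$ and traction $g$ on $\Gamma_N$. Here $r$ is the yield stress. The control-to-state map $G:(f,g)\mapsto(\sigma,\chi,u)$ is Lipschitz continuous. Its kinks are caused by the *biactive set* $\{\lambda=0,\ |\xi|=r\}$. Strict complementarity means that this set has measure zero.

Herzog et al. [2012] proved, for constant $r$, that locally optimal loads are C-stationary. Such generalized conditions are needed because $G$ may be nondifferentiable at the optimal load. We show that a typical heterogeneity, however small, removes every point of nondifferentiability. The word *typical* is defined in Section 1.2.

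1. For a typical yield stress or isotropic shear modulus of order $s<1$, the map $G$ is of class $C^1$ on the whole space of $L^2$ loads. For boundary control, every order $s\le\infty$ is allowed. The other coefficients may be merely measurable (Theorems 2.3 and 3.1).
2. The same holds for every closed convex semialgebraic yield set containing the origin, such as those of Tresca and Drucker–Prager, if a prestrain or a dead load is typical.
3. The bound $s<1$ is sharp. If $\mathbb C$, $\mathbb H$ and $r$ are Lipschitz on some ball, then the solution map of (1.1) is nondifferentiable at some $L^2$ load (Proposition 2.9).
4. For constant $\mathbb C$, $\mathbb H$ and an explicit class of rough yield stresses, the set within distance $\eta$ of biactivity has measure $O(\eta^\beta)$, uniformly for bounded loads (Theorem 2.10). On Gröger regular domains, $G'$ is then Hölder continuous on bounded sets.

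The first statement applies almost surely to a lognormal yield stress with exponential covariance. Its version for the shear modulus permits constant $r$, and so it applies within the assumptions of Herzog et al. [2012].

Three features of the problem stand in the way of a standard transversality argument.

- The load is chosen *after* the material, and from an infinite-dimensional space. With finitely many yield conditions the analogous statement is false, since a path of loads that starts at zero and causes yielding must pass through a biactive state.
- We deal with a system with measurable coefficients. Neither a maximum principle nor continuity of the strain is available.
- The biactive set is an unknown measurable set which moves with the material.

Our argument works near a density point of the biactive set. There we perturb the material by $N$ small bumps. Two nearly biactive solutions which almost agree in a surrounding annulus, and have almost the same volume force, must have almost the same bump coefficients. At the required accuracy there are only $\exp(o(N))$ possibilities for these data. The offending coefficients therefore occupy an exponentially small volume.

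We next describe related work. Herzog et al. [2013] derived B-stationarity for the control of (1.1), and strong stationarity for a problem with additional controls. De los Reyes et al. [2016] treated the primal formulation. Directional differentiability of $G$ was studied by Herzog et al. [2013], Betz and Meyer [2015], and Christof and Wachsmuth [2020]. For M-stationarity in Lebesgue spaces, see Harder and Wachsmuth [2021]. A theorem of Mignot [1976] yields a dense set of points of Gâteaux differentiability, which need not contain an optimal load. To our knowledge, no material was known for which $G$ is differentiable at all $L^2$ loads.

Generic nondegeneracy is a classical theme, see Spingarn and Rockafellar [1979] for nonlinear programs, and Schaeffer [1974] and Figalli et al. [2020] for free boundaries. Those results discard exceptional data, whereas no load may be discarded here. Closer in spirit is the regularization of differential equations by prevalent paths in Galeati and Gubinelli [2022]. We borrow the comparison of covering numbers with random perturbations from embedding theory (Hunt and Kaloshin [1999]), and the iteration of Caccioppoli's inequality from Bebendorf and Hackbusch [2003]. Section 2.5 adapts the drift method for Markov chains (Meyn and Tweedie [1993]).

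Section 2 treats the lower-level problem and contains the central result, Theorem 2.3. Section 3 draws the conclusions for optimal control. The perturbations are constructed in Appendix A. All results concern the static model.

### 1.1. Presentation of the Optimal Control Problem

Let $U=L^2(\Omega;\mathbb R^d)\times L^2(\Gamma_N;\mathbb R^d)$, and let $U_{\rm ad}\subset U$ be closed and convex. Given $u_d\in L^2(\Omega;\mathbb R^d)$ and $\nu_1,\nu_2>0$, the upper-level problem is

$$
\text{Minimize}\quad j(f,g)=\tfrac12\|u-u_d\|_{L^2}^2+\tfrac{\nu_1}2\|f\|_{L^2}^2+\tfrac{\nu_2}2\|g\|_{L^2}^2\quad\text{over }U_{\rm ad},\tag{P}
$$

where $u$ is the displacement caused by $(f,g)$.

### 1.2. Notation and Assumptions

**Function Spaces.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. The closed set $\Gamma_D\subset\partial\Omega$ has positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. We write $\mathbb S$ for the symmetric matrices, $\tau^D$ for the deviatoric part, and

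$$S=L^2(\Omega;\mathbb S),\qquad V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\}.$$

A control is identified with the load $\langle\ell,v\rangle=\int_\Omega f\cdot v+\int_{\Gamma_N}g\cdot v$. The resulting map $U\to V'$ is compact and has dense range.

For $0\le t<\infty$ let $\mathcal F_t=H^t_{\rm loc}(\Omega;\mathbb R^d)$. By $\mathcal F_\infty$ we denote a fixed *finite-dimensional* subspace of $L^2(\Omega;\mathbb R^d)$, for instance $\{0\}$. Cubes are open and parallel to the axes, $kQ$ is the concentric dilate of $Q$, and $\varphi_Q$ is the mean of $\varphi$ over $Q$.

**Material Law.** Let $K\subset\mathbb S$ be closed and convex with $0\in K$. The strain $e=\varepsilon(u)$ and the plastic strain $p$ satisfy

$$
\sigma=\mathbb C(e-e_*-p),\qquad\chi=-\mathbb Hp,\qquad p\in N_{rK}(\sigma+\chi),\tag{1.2}
$$

where $N$ is the normal cone. Equilibrium means that $\int_\Omega(\sigma+\sigma_*):\varepsilon(v)=\langle\ell,v\rangle$ for all $v\in V$. The field $e_*$ is a prestrain and $\sigma_*$ represents a dead load. Both vanish unless stated otherwise. The von Mises set $K=\{|\tau^D|\le1\}$ gives (1.1), with $p=\lambda\xi$.

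**Assumptions.** The coefficients $\mathbb C,\mathbb H,r$ are measurable, bounded and uniformly positive, and $\mathbb C,\mathbb H$ are symmetric. A heterogeneity $\rho\in C(\overline\Omega;Z)$ enters in one of four ways, all other coefficients being fixed.

- **(M1)** $K$ is the von Mises set, $Z=\mathbb R$, and $r=r_*(x)\exp\rho$.
- **(M2)** $K$ is the von Mises set, $Z=\mathbb R$, and $\mathbb Ce=k_1(x)(\operatorname{tr}e)I+k_2(x)\exp(\rho)\,e^D$.
- **(M3)** $K$ is semialgebraic, $Z=\mathbb S$, and $e_*=\rho$.
- **(M4)** $K$ is semialgebraic, $Z=\mathbb S$, and $\sigma_*=\rho$.

We collect the values of the fixed coefficients in a vector $\hat m$. It ranges over the open set $\hat{\mathcal M}$ defined by their positivity. We put $m=(\hat m,\rho)\in\mathcal M=\hat{\mathcal M}\times Z$.

**Typical Heterogeneities.** Let $0\le s\le\infty$. A property holds for *typical $\rho$ of order $s$* if all $\rho$ violating it lie in a Borel set $\mathcal E\subset C(\overline\Omega;Z)$ satisfying all of the following.

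- **(T1)** $\mathcal E\cap C^s$ is meagre in $C^s=C^s(\overline\Omega;Z)$, a Hölder space for noninteger $s$.
- **(T2)** $\mathcal E\cap C^s$ is shy in $C^s$, that is, some compactly supported probability measure on $C^s$ vanishes on all its translates.
- **(T3)** If $s<\infty$, then $\mathcal E$ is null for every Gaussian measure on $C(\overline\Omega;Z)$ whose Cameron–Martin norm satisfies $\|\varphi\|_{\rm CM}\le C\|\varphi\|_{H^{s+d/2}(\mathbb R^d)}$ for all $\varphi\in C_c^\infty(\Omega;Z)$.

Each condition is stable under countable unions; for (T2) see Hunt et al. [1992]. Condition (T3) covers Matérn fields of smoothness $s$ with any positive variance and correlation length. The exponential covariance corresponds to $s=1/2$.

## 2 Strict Complementarity and Differentiability for the Lower-Level Problem

### 2.1. The Pointwise Material Law

**Lemma 2.1.** *Relation (1.2) defines a function $F(m,e)=\sigma+\sigma_*$. For $m,m'$ in a compact subset of $\mathcal M$, there are $\alpha,L>0$ such that*

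$$
\begin{aligned}
(F(m,e)-F(m,e')):(e-e')&\ge\alpha|e-e'|^2,\\
|F(m,e)-F(m',e')|&\le L|e-e'|+L|m-m'|(1+|e'|).
\end{aligned}\tag{2.1}
$$

*Proof.* With the support function $h_K$, relation (1.2) reads

$$r^{-1}\big(\mathbb C(e-e_*)-(\mathbb C+\mathbb H)p\big)\in\partial h_K(p).$$

This is the optimality condition of a strongly convex problem, and $p=0$ for $e=e_*$. For two strains and the same $m$, monotonicity of the normal cone gives

$$
(\sigma-\sigma'):(e-e')\ge\mathbb C^{-1}(\sigma-\sigma'):(\sigma-\sigma')+\mathbb H(p-p'):(p-p').\tag{2.2}
$$

Since $e-e'=\mathbb C^{-1}(\sigma-\sigma')+p-p'$, this proves (2.1) for $m=m'$, and also $|p|\le C(1+|e|)$. For one strain $e'$ and two parameters, monotonicity of $\partial h_K$ gives $|p-p'|\le C|m-m'|(1+|e'|+|p'|)$. The assertion follows. □

By Korn's inequality and the Browder–Minty theorem, each $\ell\in V'$ has a unique state, and $G:V'\to S^2\times V$ is Lipschitz.

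The *kink set* $\mathcal S$ consists of those $(m,e)$ for which $F(m,\cdot)$ is not $C^1$ in any neighborhood of $e$. Off $\mathcal S$ we put $\mathbb T=\partial_eF$.

We compute these objects for (M1) and (M2). Let $\mathbb Gq=((\mathbb C+\mathbb H)q)^D$ for trace-free $q$, and let

$$Y=|(\mathbb Ce)^D|-r.$$

The plastic strain minimizes $\frac12\mathbb Gq:q-(\mathbb Ce)^D:q+r|q|$ over trace-free $q$. It is therefore a globally Lipschitz function of $((\mathbb Ce)^D,r)$, and it vanishes exactly for $Y\le0$. In particular $|p|\le C|Y|$, and the biactive set is $\{Y=0\}$.

For $Y\ge0$ we have $(I+\lambda\mathbb G)\xi=(\mathbb Ce)^D$ and $|\xi|=r$. The linearization of these equations is

$$
\dot\xi+\mathbb G\dot p=(\mathbb C\dot e)^D,\qquad \dot p=\lambda\dot\xi+\dot\lambda\xi,\qquad \xi:\dot\xi=0.\tag{2.3}
$$

It is uniquely solvable for every $\lambda\ge0$, as one sees by multiplying the homogeneous equation by $\dot p$. By the implicit function theorem, $F$ is smooth for $Y>0$, with $\mathbb T\dot e=\mathbb C(\dot e-\dot p)$. For $Y=0$ and $\mathsf n=\xi/r$, the directional derivative is

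$$
F'(e;\dot e)=\mathbb C\dot e-\frac{\max\{0,\mathsf n:\mathbb C\dot e\}}{\mathsf n:\mathbb G\mathsf n}\,\mathbb C\mathsf n.\tag{2.4}
$$

Hence $\mathcal S=\{Y=0\}$.

For $\lambda>0$, (2.3) gives $\dot p=(\mathbb G+\lambda^{-1}P)^{-1}(\mathbb C\dot e)^D$, where $P$ projects onto $\xi^\perp$. Thus $\mathbb T$ is symmetric. On the sphere $|\xi|=r$, it is smooth in $(\lambda,\xi)$ for $\lambda\in[0,1]$ and in $(1/\lambda,\xi)$ for $1/\lambda\in[0,1]$. As $\lambda=|p|/r$ and $\xi$ are Lipschitz in $e$, we obtain

$$
|\mathbb T(m,e)-\mathbb T(m,e')|\le C|e-e'|\quad\text{if }Y(m,e)\,Y(m,e')>0.\tag{2.5}
$$

### 2.2. Differentiability of the Control-to-State Map

We call a load *regular* if its state satisfies $(m,\varepsilon(u))\notin\mathcal S$ a.e. For (M1) and (M2) this is strict complementarity. In that case, part (a) below can also be deduced from the known directional derivatives.

**Proposition 2.2.**

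*(a) $G:U\to S^2\times V$ is Fréchet differentiable at each regular load. Its derivative in the direction $\dot\ell$ is given by*

$$
\int_\Omega\mathbb T\varepsilon(\dot u):\varepsilon(v)=\langle\dot\ell,v\rangle\quad\forall v\in V,\qquad\dot\sigma=\mathbb T\varepsilon(\dot u),\qquad\dot\chi=\mathbb H\big(\mathbb C^{-1}\dot\sigma-\varepsilon(\dot u)\big).\tag{2.6}
$$

*(b) If all loads in a closed subspace $U_0\subset U$ are regular, then $G$ is $C^1$ on $U_0$.*

*(c) For (M1) and (M2), $G$ is not Gâteaux differentiable on $U$ at any load that is not regular.*

*Proof.* (a) Let $\dot\ell\in V'$. By dominated convergence,

$$F(m,\varepsilon(u+\tau\dot u))=F(m,\varepsilon(u))+\tau\dot\sigma+o(\tau)\quad\text{in }S.$$

So $u+\tau\dot u$ belongs to the load $\ell+\tau\dot\ell+o(\tau)$. Lipschitz continuity of $G$ yields Gâteaux differentiability on $V'$, uniformly on compact sets of directions. Since $U\to V'$ is compact, (a) follows.

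(b) Let $\mathbb T_k$ be uniformly bounded and coercive, with $\mathbb T_k\to\mathbb T$ in measure. The corresponding solutions of (2.6) satisfy

$$\alpha\|\varepsilon(\dot u_k-\dot u)\|_S\le\|(\mathbb T_k-\mathbb T)\varepsilon(\dot u)\|_S\to0.$$

By uniform boundedness and compactness, *the solution operators of (2.6) converge in $\mathcal L(U,S^2\times V)$*. If regular loads converge to a regular load, their strains converge in $S$. Their tangents then converge in measure, by the definition of $\mathcal S$. This proves (b).

(c) By density and Lipschitz continuity, a Gâteaux derivative on $U$ extends to one on $V'$. As in (a), its range contains an element with $\dot u=v$ and $\dot\sigma=F'(e;\varepsilon(v))$, for each $v\in V$. The sum of the elements belonging to $v$ and $-v$ has zero displacement. It also has zero stress, because the stress is a Lipschitz function of the displacement. By (2.4), $\mathsf n:\mathbb C\varepsilon(v)=0$ a.e. on the biactive set. Since $\varepsilon(v)$ can be any constant on a compact subset of $\Omega$, that set is null. □

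### 2.3. Strict Complementarity for All Loads

The following theorem is local and involves no boundary condition.

**Theorem 2.3.** *Assume one of (M1)–(M4). Let $0\le t\le\infty$, and let either $0\le s<t+1$ or $s=t=\infty$. For typical $\rho$ of order $s$, every $u\in H^1_{\rm loc}(\Omega;\mathbb R^d)$ with $\operatorname{div}F(m,\varepsilon(u))\in\mathcal F_t$ satisfies*

$$(m(x),\varepsilon(u)(x))\notin\mathcal S\quad\text{for a.e. }x\in\Omega.$$

Apart from (2.1), the proof uses a single property of $F$: there is a compactly supported perturbation that preserves equilibrium to first order and leaves the kink.

**Definition 2.4.** Let $\mathcal N\subset\mathcal M\times\mathbb S$ and $z_0=(m_0,e_0)\in\mathcal N$. A *probe* at $z_0$ consists of linear maps $\Lambda:Z\times\mathbb S\to\mathbb S$ and $\nu:Z\times\mathbb S\to\mathbb R$, and of functions $\psi\in C_c^\infty((0,1)^d;Z)$ and $v\in C_c^\infty((0,1)^d;\mathbb R^d)$, with two properties.

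(i) If $z,z'\in\mathcal N$ have the same component $\hat m$ and tend to $z_0$, then
$$|F(z)-F(z')-\Lambda(z-z')|+|\nu(z-z')|=o(|z-z'|).$$

(ii) $\Lambda(0,\cdot)$ is positive definite, $\operatorname{div}\Lambda(\psi,\varepsilon(v))=0$, and $\nu(\psi,\varepsilon(v))\not\equiv0$.

Property (ii) forces $\psi\ne0$, since otherwise testing with $v$ would give $v=0$.

By Lemma A.1, $\mathcal S$ is covered by finitely many locally closed sets that have a probe at every point. It suffices to treat one such set $\mathcal N$. The proof has four steps.

1. We count local solutions up to a given accuracy.
2. We show that degenerate solutions nearly determine the perturbation.
3. We bound the volume of the offending perturbations.
4. We conclude by Lebesgue's density theorem.

Fix $R_0\in\mathbb N$ and a compact set $\mathcal M_0\subset\mathcal M$ that contains the values of $m$ whenever $\|\rho\|_\infty\le R_0$. In Steps (1) and (2), all parameter fields take values in $\mathcal M_0$. We call $(u,f)\in H^1(A)\times H^{-1}(A)$ a *solution on $A$ for $m$* if $-\operatorname{div}F(m,\varepsilon(u))=f$ in the open set $A$.

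**Step (1):**

**Lemma 2.5.** *Let $(u,f)$ and $(u',f')$ be solutions on $A$ for $m$ and $m'$. Let $\zeta\in C_c^\infty(A;[0,1])$ and $w=u-u'$. Then*

$$
\|\zeta w\|_{H^1}\le C\big(\|\nabla\zeta\|_\infty\|w\|_{L^2(A)}+\|f-f'\|_{H^{-1}(A)}+\|F(m,\varepsilon(u'))-F(m',\varepsilon(u'))\|_{L^2(A)}\big),
$$

*where $C$ depends only on $\alpha$, $L$ and a bound for the diameter of $A$.*

*Proof.* The divergence of the last difference can be included in $f'$, so we may take $m=m'$. Testing with $\zeta^2w$ gives

$$\alpha\|\zeta\varepsilon(w)\|_{L^2}^2\le2L\|\zeta\varepsilon(w)\|_{L^2}\|\nabla\zeta\|_\infty\|w\|_{L^2}+\|f-f'\|_{H^{-1}}\|\zeta^2w\|_{H^1}.$$

By Korn's inequality in $H^1_0$, the $H^1$ norms of $\zeta w$ and $\zeta^2w$ are at most $C(\|\zeta\varepsilon(w)\|_{L^2}+\|\nabla\zeta\|_\infty\|w\|_{L^2})$. Young's inequality completes the proof. □

Fix a cube $Q$ with $\overline{4Q}\subset\Omega$, and $R\in\mathbb N$. For $t<\infty$, let $\mathcal K$ be the closed ball of radius $R$ in $H^t(4Q)$. For $t=\infty$, let it consist of the restrictions to $4Q$ of the corresponding ball in $\mathcal F_\infty$. In both cases $\mathcal K$ is compact in $H^{-1}(4Q)$. Put

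$$\mathcal H(\eta)=\eta^{-d/(t+1)}\quad(t<\infty),\qquad\mathcal H(\eta)=|\log\eta|^{d+1}\quad(t=\infty).$$

We use the classical entropy bound for Sobolev embeddings [Edmunds and Triebel, 1996, Section 3.3]. For $t_1>t_2$ and $\eta\le1$, the unit ball of $H^{t_1}$ on a cube is covered by $\exp(C\eta^{-d/(t_1-t_2)})$ balls of radius $\eta$ in $H^{t_2}$.

**Lemma 2.6.** *Consider a family of solutions on $4Q$ with $\|u\|_{H^1(4Q)}\le R$ and $f\in\mathcal K$, whose parameter fields all agree outside $Q$. For $0<\eta<1/2$, the family splits into at most $\exp(C\mathcal H(\eta))$ classes, within each of which*

$$
D:=\|u-u'\|_{H^1(3Q\setminus\overline{2Q})}+\|f-f'\|_{H^{-1}(4Q)}\le C\eta.\tag{2.7}
$$

*The constant $C$ does not depend on the family or on $\eta$.*

*Proof.* First split the family into $\exp(C\mathcal H(\eta))$ classes in which $\|f-f'\|_{H^{-1}}\le\eta$. Let $J=\lceil\log_2(1/\eta)\rceil$ and

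$$A_i=(4-i/J)Q\setminus\overline{(1+i/J)Q},\qquad i=0,\dots,J.$$

These annuli have uniformly bounded $H^1$ extension operators.

Suppose that the displacements in each class have $H^1(A_i)$-diameter at most $D_i$, where $D_0=2R$. For fixed $c>0$, the entropy bound splits each class into $\exp(CJ^d)$ classes of $L^2(A_i)$-diameter at most $cD_i/J$. Apply Lemma 2.5 on $A_i$, with $\zeta=1$ on $A_{i+1}$ and $|\nabla\zeta|\le CJ$. If $c$ is small, we may take $D_{i+1}=D_i/2+C\eta$.

Hence $D_J\le C\eta$. The number of classes has grown by a factor $\exp(CJ^{d+1})\le\exp(C\mathcal H(\eta))$. □

**Step (2):** Fix $z_0\in\mathcal N$ and a probe. Let $\mathcal N_\delta=\{z\in\mathcal N:|z-z_0|\le\delta\}$, which is compact for small $\delta$. A solution is *$\delta$-degenerate on $Q$* if

$$
|\{x\in Q:(m,\varepsilon(u))\notin\mathcal N_\delta\}|\le\delta|Q|,\qquad\int_Q|\varepsilon(u)-e_0|^2\le\delta|Q|.\tag{2.8}
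$$

Let $h$ be the side length of $Q$, and divide $Q$ into $N=n^d$ cubes $x_i+(h/n)(0,1)^d$. For $b\in\mathbb R^N$ put

$$
\psi_b(x)=\sum_ib_i\,\psi\Big(\frac{n(x-x_i)}h\Big),\qquad v_b(x)=\frac hn\sum_ib_i\,v\Big(\frac{n(x-x_i)}h\Big).
$$

**Lemma 2.7.** *There is $\delta\in(0,1)$, independent of $Q$, $R$ and $n$, such that $\mathcal N_\delta$ is compact and the following holds. Let $(u,f)$ and $(u',f')$ be solutions on $4Q$ for $m$ and $m'$, both $\delta$-degenerate on $Q$. If $m-m'=(0,a\psi_b)$ with $a>0$ and $|b|_\infty\le1$, then*

$$|b|_2\le\Big(\frac1{100}+C_Q\frac Da\Big)\sqrt N,$$

*with $D$ defined in (2.7).*

*Proof.* Constants without the index $Q$ depend only on $\mathcal M_0$, $z_0$ and the probe. No constant depends on $n$ or $a$. Put

$$w=u-u'-av_b,\qquad y=\varepsilon(w),\qquad \tau=a\Lambda(\psi_b,\varepsilon(v_b)),$$

$$X=F(m,\varepsilon(u))-F(m',\varepsilon(u'))-\tau.$$

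The field $\tau$ is divergence-free and has compact support in $Q$, so $\int_Q\tau:y=0$. Test the difference of the equations with $\zeta w$, where $\zeta\in C_c^\infty(3Q)$ equals one on $2Q$. Korn's inequality gives

$$
\int_{2Q}X:y\le C_QD\big(\|y\|_{L^2(2Q)}+D\big).\tag{2.9}
$$

Let $E\subset Q$ be the set where both solutions lie in $\mathcal N_\delta$. Then $|Q\setminus E|\le2\delta|Q|$. We estimate the integrand on three regions.

On $E$, Definition 2.4(i) provides $\omega(\delta)\to0$ such that

$$
|X-\Lambda(0,y)|+|a\nu(\psi_b,\varepsilon(v_b))+\nu(0,y)|\le\omega(\delta)(|y|+a).\tag{2.10}
$$

For small $\delta$ this yields $X:y\ge c|y|^2-C\omega(\delta)^2a^2$.

On $Q\setminus E$, add and subtract $F(m,\varepsilon(u')+a\varepsilon(v_b))$. By (2.1),

$$X:y\ge\alpha|y|^2-Ca(1+|\varepsilon(u')|)\,|y|.$$

Moreover, (2.8) implies $\int_{Q\setminus E}(1+|\varepsilon(u')|)^2\le C\delta|Q|$.

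On $2Q\setminus Q$, we have $X:y\ge\alpha|y|^2$.

Inserting these bounds in (2.9), we find

$$\|y\|_{L^2(2Q)}\le C\big(\omega(\delta)+\sqrt\delta\big)a|Q|^{1/2}+C_QD.$$

The quantity $a\|\nu(\psi_b,\varepsilon(v_b))\|_{L^2(Q)}$ obeys a bound of the same form. On $E$ this follows from (2.10), and on $Q\setminus E$ from the boundedness of $\nu(\psi_b,\varepsilon(v_b))$. By scaling, this quantity equals

$$a|Q|^{1/2}N^{-1/2}|b|_2\,\|\nu(\psi,\varepsilon(v))\|_{L^2}.$$

The last factor is positive, so the claim follows for small $\delta$. □

**Step (3):** Take $\delta$ from Lemma 2.7. Let $\mathcal B=\mathcal B(R_0,z_0,Q,R)$ be the set of all $\rho$ with $\|\rho\|_\infty\le R_0$ that admit a solution on $4Q$ which is $\delta$-degenerate on $Q$ and satisfies $\|u\|_{H^1(4Q)}\le R$ and $f\in\mathcal K$.

For $t<\infty$, choose $s'\in(s,t+1)$ and put $a_n=n^{-s'}$. For $t=\infty$, put $a_n=\exp(-\sqrt n)$. Since $d\ge2$, in both cases

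$$\mathcal H(ca_n)=o(n^d)\quad\text{for each }c>0.\tag{2.11}$$

**Proposition 2.8.** *The set $\mathcal B$ is closed in $C(\overline\Omega;Z)$. There is $n_0$ such that, for all $n\ge n_0$, all $\rho\in C(\overline\Omega;Z)$ and all translates $I$ of $[0,1]^N$,*

$$
\big|\{b\in I:\rho+a_n\psi_b\in\mathcal B\}\big|\le4^{-N}.\tag{2.12}
$$

*Proof.* Let $\rho_k\in\mathcal B$ converge uniformly, with associated solutions $(u_k,f_k)$. Along a subsequence, $u_k$ converges weakly in $H^1(4Q)$ and strongly in $L^2(4Q)$, and $f_k$ converges in $H^{-1}(4Q)$. By Lemma 2.5, $u_k$ converges in $H^1_{\rm loc}(4Q)$, so the limit is a solution. Along a further subsequence the strains converge a.e. Since $\mathcal N_\delta$ is closed, (2.8) passes to the limit. Thus $\mathcal B$ is closed.

For each $b$ in the set in (2.12), select an associated solution. The parameter fields agree outside $Q$. Apply Lemma 2.6 with $\eta=ca_n$, where $c$ is so small that $C_QD/a_n\le1/100$ within each class. By (2.11), there are $\exp(o(N))$ classes, uniformly in $\rho$ and $I$.

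Lemma 2.7, applied to $b-b'$, shows that each class lies in a ball of radius $\sqrt N/50$. The volume of this ball is at most $(\sqrt{2\pi\mathrm e}/50)^N\le8^{-N}$. This proves (2.12). □

**Step (4):**

*Proof of Theorem 2.3.* We first verify (T1)–(T3) for each $\mathcal B$. Scaling and interpolation give, for every finite $k\ge0$,

$$
\|\psi_b\|_{C^k}\le Cn^k|b|_\infty,\qquad\|\psi_b\|_{H^{k+d/2}}\le Cn^k|b|_2.\tag{2.13}
$$

In particular, $a_n\psi_b\to0$ in $C^s$, uniformly for $b\in[0,1]^N$. By (2.12), the closed set $\mathcal B\cap C^s$ has empty interior. This is (T1).

For (T2), consider the series $\sum_{n=2,4,8,\dots}a_n\psi_{b(n)}$, where the $b(n)$ are independent and uniformly distributed in $[0,1]^{n^d}$. By (2.13), it converges in $C^s$, uniformly in the coefficients. Its law therefore has compact support. Conditioning on all terms but the one with index $n$ shows that every translate of $\mathcal B$ has probability at most $4^{-n^d}$. Now let $n\to\infty$.

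For (T3), (2.13) gives $\|a_n\psi_b\|_{\rm CM}\le|b|_2$ for large $n$. Splitting off this $N$-dimensional subspace of the Cameron–Martin space, we write the Gaussian field as $\rho^\perp+a_n\psi_B$. Here $B$ is a centered Gaussian vector independent of $\rho^\perp$. Its covariance is the inverse of the Gram matrix, and so it dominates the identity. In law, $B$ is thus the sum of a standard Gaussian vector and an independent vector.

Let $\phi$ be the standard normal density on $\mathbb R$. Conditioning, and summing (2.12) over the unit cubes of $\mathbb R^N$, we obtain

$$\mathbb P(\rho\in\mathcal B)\le4^{-N}\Big(\sum_{k\in\mathbb Z}\max_{[k,k+1]}\phi\Big)^N\le2^{-N}\to0.$$

It remains to cover all exceptional $\rho$ by countably many sets $\mathcal B$. For each $R_0$, cover $\mathcal N$ by countably many open balls with centers $z_i\in\mathcal N$ and radii $\delta_i/2$, where $\delta_i$ comes from Lemma 2.7. Let $\mathcal E$ be the union of the sets $\mathcal B(R_0,z_i,Q,R)$ over $R_0,i,R$ and all dyadic $Q$ with $\overline{4Q}\subset\Omega$.

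Suppose that $\|\rho\|_\infty\le R_0$, and that for some $u$ as in the theorem $z=(m,\varepsilon(u))$ lies in $\mathcal N$ on a set of positive measure. Choose a point $x_0$ of this set which is a density point, is an $L^2$ Lebesgue point of $z$, and lies on no dyadic boundary. Choose $i$ with $|z(x_0)-z_i|<\delta_i/2$. Then (2.8) holds, with $z_i$ and $\delta_i$, on every sufficiently small dyadic cube containing $x_0$. Taking $R$ large gives $\rho\in\mathcal E$. □

### 2.4. Sharpness of the Regularity Threshold

**Proposition 2.9.** *In (1.1), let $\mathbb C$, $\mathbb H$ and $r$ be Lipschitz on some ball in $\Omega$. Then there is $f\in L^2(\Omega;\mathbb R^d)$ such that $G$ is not Gâteaux differentiable on $U$ at $(f,0)$.*

*Proof.* Let the ball be centered at $0$, and put $\mathbb C_0=\mathbb C(0)$. In an eigenbasis of $\mathbb C_0^{-1}I$, let $W$ have zeros on the diagonal and ones elsewhere. Then $W$ is invertible and $\mathsf n_0=\mathbb C_0^{-1}W$ is trace-free. Scale $W$ so that $|\mathsf n_0|=1$, and put $e_0=r(0)\mathbb C_0^{-1}\mathsf n_0$.

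On the unit ball, consider the scalar equation

$$
\big|\big(\mathbb C(hx)(e_0+\varepsilon(W^{-1}\nabla\varphi))\big)^D\big|^2=r(hx)^2\tag{2.14}
$$

for $\varphi\in C^{2,1/2}$ with zero boundary values. The equation is polynomial in $\varphi$, and its coefficients depend continuously on $h$ in $C^{1/2}$. It holds for $h=0$ and $\varphi=0$, where its linearization is $2r(0)\Delta$. Schauder theory and the implicit function theorem give a small solution for small $h>0$.

The difference quotients of $\varphi$ solve uniformly elliptic equations with uniformly Hölder coefficients and bounded right-hand sides. The interior $W^{2,2}$ estimate gives $\varphi\in H^3_{\rm loc}$.

Let $u=\zeta\,(e_0x+hW^{-1}(\nabla\varphi)(x/h))$, where the cutoff $\zeta$ is supported in $\{|x|<h\}$ and equals one near $0$. Then $\varepsilon(u)\in H^1\cap L^\infty$. By (2.1), $\sigma=F(m,\varepsilon(u))$ is a compactly supported $H^1$ field. Hence $u$ belongs to the control $(-\operatorname{div}\sigma,0)\in U$. By (2.14), its biactive set contains a neighborhood of $0$. Proposition 2.2(c) applies. □

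Typicality cannot be dropped for boundary control either. A homogeneous isotropic cube, clamped on one face and loaded in simple shear, responds piecewise linearly, with a kink at the yield load.

### 2.5. A Quantitative Estimate for Rough Yield Stresses

**Theorem 2.10.** *In (1.1), let $\mathbb C$ and $\mathbb H$ be constant. Let $0<s<1$, and suppose that the positive function $r\in C^s(\overline\Omega)$ satisfies, for some $c_0>0$,*

$$
\operatorname{osc}_Qr\ge c_0h^s\quad\text{for every cube }Q\subset\Omega\text{ of side length }h.\tag{2.15}
$$

*Then there is $\beta>0$ such that $|\{x\in\Omega:|Y(x)|\le\eta\}|\le C\eta^\beta$ for all $\eta>0$, with $C$ uniform for loads in bounded subsets of $U$. In particular, all loads in $U$ are regular.*

An example is $r=r_0+\kappa\sum_{k\ge0}2^{-ks}\cos(2^kx_1)$, with $r_0>0$ and any small $\kappa\ne0$. To check (2.15), integrate $r-r(x)$ in the first variable against a Schwartz function centered at $x$ that isolates the frequency $2^k$. The result has modulus $c2^{-ks}$. By Hölder continuity, distances beyond a large multiple of $2^{-k}$ contribute at most half of it.

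*Proof.* For a dyadic cube $Q$ of side length $h\le1$ with $4Q\subset\Omega$, put

$$
E(Q)^2=1+\frac{h^{-2s}}{|4Q|}\int_{4Q}\big(|e-e_{4Q}|^2+h^2|f|^2\big),\qquad y(Q)=h^{-s}|Y_Q|.
$$

Write $[\varphi]_A^2=|Q|^{-1}\int_A|\varphi|^2$ and $\Delta_z\varphi=\varphi(\cdot+hz)-\varphi$. Clearly

$$[Y-Y_Q]_Q\le Ch^sE(Q).\tag{2.16}$$

For dyadic $\vartheta\le1/8$, we denote by $\operatorname{avg}$ the average over the dyadic subcubes $Q'\subset Q$ of side length $\vartheta h$. The constants in Steps (1)–(4) are independent of $Q$ and of the load.

*Step (1): Difference estimates.* We claim that

$$
\begin{aligned}
[\Delta_ze]_{2Q}&\le Ch^s\big(|z|E(Q)+|z|^s\big)&&\text{for }|z|_\infty\le1/2,\\
[\Delta_ze]_{Q/4}&\le C\big(h^s|z|E(Q)+[Y]_Q\big)&&\text{for }|z|_\infty\le1/4.
\end{aligned}\tag{2.17}
$$

Rescale $Q$ to unit size, and apply Lemma 2.5 on $3Q$ to $u$ and $u(\cdot+hz)-h(\nabla u)_{4Q}z$. By Korn's inequality on $4Q$, the first two terms on the right are at most $Ch^s|z|E(Q)$. The third is at most $C(h|z|)^s$, since $p$ is globally Lipschitz in $r$. For the second estimate, argue in the same way on $Q/2$ with the linear law $\mathbb Ce$. Treat $\operatorname{div}\mathbb Cp$ as a force and use $|p|\le C|Y|$.

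The cubes $4Q'$ lie in $2Q$ and have bounded overlap. Averaging the square of the first estimate over $|z|_\infty\le4\vartheta$ therefore gives

$$
A^2:=\operatorname{avg}E(Q')^2\le C\big(1+\vartheta^{2-2s}E(Q)^2\big).\tag{2.18}
$$

*Step (2): For each $M$ there is $c_M>0$ such that $E(Q)\le M$ implies*

$$|\{x\in Q:|Y|\ge c_Mh^s\}|\ge c_M|Q|.\tag{2.19}$$

By (2.15) and Hölder continuity, the variance of $r$ on a cube of side length $\vartheta h$ is at least $c(\vartheta h)^{2s}$. Since $r=|(\mathbb Ce)^D|-Y$, the second estimate in (2.17) yields

$$c(\vartheta h)^s\le\sup_{|z|_\infty\le\vartheta}[\Delta_zr]_{Q/4}\le C\big(h^s\vartheta M+[Y]_Q\big).$$

Because $s<1$, a small $\vartheta$ gives $[Y]_Q\ge c(M)h^s$.

By (2.16) and the first estimate in (2.17), the rescaled function $Y-Y_Q$ has norm at most $CMh^s$ in $H^{s/2}$, and hence in $L^q$ for some $q>2$. The normalized $L^q$ norm of $Y$ is thus at most $C(M)[Y]_Q$. Hölder's inequality now shows that $|Y|\ge[Y]_Q/2$ on a fraction of $Q$ bounded below in terms of $M$.

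*Step (3): For all $M,\eta>0$ there is $\delta>0$ such that $E(Q)\le M$ implies*

$$P(\delta):=|Q|^{-1}\,|\{x\in Q:|Y|<\delta h^s\}|\le\eta.\tag{2.20}$$

By (2.18), there is $M'$, independent of $\vartheta$, such that all but a fraction $\eta/4$ of the subcubes satisfy $E(Q')\le M'$. Call these subcubes good, and put $c'=c_{M'}$. Given $\delta$, use (2.16) to choose $\vartheta$ so small that $|Y-Y_{Q'}|<\delta h^s/3$ outside a fraction $\min\{\eta/4,c'/2\}$ of each good subcube.

Suppose that $P(\delta/3)>\eta$. Then the good subcubes with $|Y_{Q'}|<2\delta h^s/3$ fill at least a fraction $\eta/2$ of $Q$. By (2.19), we have $c'(\vartheta h)^s\le|Y|<\delta h^s$ on at least a fraction $c'/2$ of each of them. Consequently,

$$P(c'\vartheta^s)\le P(\delta)-\eta c'/4.$$

Starting from $\delta=1$, this can happen at most $4/(\eta c')$ times in succession. The successive levels depend only on $M$ and $\eta$, and (2.20) follows.

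*Step (4): A contracting functional.* Put $\Phi(Q)=E(Q)\,(E(Q)+y(Q))^{-1/2}$. We claim that, for one fixed small $\vartheta$,

$$\operatorname{avg}\Phi(Q')\le\tfrac12\Phi(Q).\tag{2.21}$$

For a level $l>0$, let $\pi_l$ be the fraction of subcubes with $|Y_{Q'}|<lh^s$. On these we use $\Phi\le E^{1/2}$. On the others, $y(Q')\ge l\vartheta^{-s}$. Hölder's inequality gives

$$\operatorname{avg}\Phi(Q')\le A^{1/2}\pi_l^{3/4}+A\,\vartheta^{s/2}l^{-1/2}.\tag{2.22}$$

Write $E=E(Q)$ and $y=y(Q)$, and note that $A\le CE$. We choose $M_1\ge1$, $M_2$ and $\eta$ in this order, and $\vartheta$ last.

- Let $y\ge M_1E$, and take $l=y/2$. By (2.16), $\pi_l\le CE^2/y^2$. The right side of (2.22) is then at most $C(M_1^{-1}+\vartheta^{s/2})\Phi(Q)$. This suffices for large $M_1$.
- Let $y<M_1E$ and $E\ge M_2$. Then $\Phi(Q)\ge(1+M_1)^{-1/2}E^{1/2}$. By (2.18), $\operatorname{avg}\Phi(Q')\le A^{1/2}\le C(M_2^{-1}+\vartheta^{1-s})^{1/2}E^{1/2}$. This suffices for large $M_2$.
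- Let $y<M_1E$ and $E<M_2$. Then $\Phi(Q)\ge(1+M_1)^{-1/2}$ and $A\le CM_2$. Take $\delta$ from (2.20) and $l=\delta/2$. Estimate (2.16) on the subcubes gives $\pi_l\le\eta+CM_2^2\vartheta^{2s}\delta^{-2}$. So (2.22) suffices for small $\eta$.

*Step (5): Conclusion.* On any of our cubes, the fraction where $|Y|\le h^s$ is at most $C\Phi(Q)$. Indeed, $\Phi(Q)\ge3^{-1/2}$ if $y\le2E$, and otherwise (2.16) bounds the fraction by $CE^2/y^2\le C\Phi(Q)$. Iterating (2.21), we obtain $\beta_0>0$ such that

$$|\{x\in Q:|Y|\le\tau h^s\}|\le C\tau^{\beta_0}E(Q)^{1/2}|Q|\qquad\text{for }0<\tau\le1.$$

The admissible cubes of side length $h$ cover $\Omega$ up to a set of measure $Ch$. For bounded loads, they satisfy $\sum_QE(Q)^{1/2}|Q|\le Ch^{-s/2}$. Thus

$$|\{|Y|\le\tau h^s\}|\le C\big(h+\tau^{\beta_0}h^{-s/2}\big).$$

Taking $h$ comparable to $\tau^{\beta_0}$ proves the theorem with $\beta=\beta_0/(2+2s\beta_0)$. □

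## 3 Optimality Conditions for the Upper-Level Problem

### 3.1. Smoothness of the Reduced Problem

**Theorem 3.1.**

*(a) Assume one of (M1)–(M4). For typical $\rho$ of any order $s<1$, all loads in $U$ are regular, and $G$ and $j$ are $C^1$ on $U$.*

*(b) Assume one of (M1)–(M4). For typical $\rho$ of any order $s\le\infty$, the same holds on $\mathcal F_\infty\times L^2(\Gamma_N;\mathbb R^d)$.*

*(c) Under the assumptions of Theorem 2.10, $G$ is $C^1$ on $U$. If in addition $\Omega\cup\Gamma_N$ is regular in the sense of Gröger, then $G'$ is Hölder continuous on bounded subsets of $U$.*

*Proof.* Parts (a) and (b) follow from Proposition 2.2 and Theorem 2.3 with $t=0$ and $t=\infty$. The first claim in (c) follows in the same way from Theorem 2.10.

For the second claim we use the integrability theorem of Herzog et al. [2011]. On Gröger regular domains, it provides $q>2$ such that solutions of (2.6) satisfy $\|\dot u\|_{W^{1,q}}\le C\|\dot\ell\|_U$. Here $q$ and $C$ depend on $\mathbb T$ only through its bounds. For two loads with tangents $\mathbb T_1$ and $\mathbb T_2$, the estimate in the proof of Proposition 2.2(b) gives

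$$\|G'(\ell_1)-G'(\ell_2)\|_{\mathcal L(U,S^2\times V)}\le C\|\mathbb T_1-\mathbb T_2\|_{L^{2q/(q-2)}}.$$

Put $\eta=\|e_1-e_2\|_S^{1/2}$. By (2.5), $|\mathbb T_1-\mathbb T_2|\le C|e_1-e_2|$ outside the set $\{|Y_1|\le C|e_1-e_2|\}$. By Theorem 2.10 and Chebyshev's inequality, this set has measure at most $C\eta^\beta+\eta^2$. The tangents are uniformly bounded and $\eta^2\le C\|\ell_1-\ell_2\|_U$, so the claim follows. □

### 3.2. C-Stationarity and Convergence

We now assume (M1) or (M2). A control $(f,g)\in U_{\rm ad}$ is *weakly stationary* if there are $(\upsilon_1,\upsilon_2,w)\in S^2\times V$ and $\theta,\mu\in L^2(\Omega)$ such that

$$
\begin{aligned}
&\upsilon_1=\mathbb C(\varepsilon(w)-q),\qquad\upsilon_2=-\mathbb Hq,\qquad q=\lambda(\upsilon_1+\upsilon_2)^D+\theta\xi,\\
&\mu=\xi:(\upsilon_1+\upsilon_2),\qquad\lambda\mu=0,\qquad\theta\,(r-|\xi|)=0,\\
&(\upsilon_1,\varepsilon(v))_\Omega=(u-u_d,v)_\Omega\quad\forall v\in V,\\
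&(\nu_1f+w,\tilde f-f)_\Omega+(\nu_2g+w,\tilde g-g)_{\Gamma_N}\ge0\quad\forall(\tilde f,\tilde g)\in U_{\rm ad}.
\end{aligned}\tag{3.1}
$$

The C-stationarity system of Herzog et al. [2012] adds $\theta\mu\ge0$. Strong stationarity adds $\theta\ge0$ and $\mu\ge0$ on the biactive set.

**Theorem 3.2.** *At a regular load $\ell\in U_{\rm ad}$, weak, C- and strong stationarity are all equivalent to*

$$j'(\ell)(\tilde\ell-\ell)\ge0\quad\text{for all }\tilde\ell\in U_{\rm ad},$$

*and the multipliers are unique. This applies to all admissible loads in the spaces of Theorem 3.1.*

*Moreover, let $U_{\rm ad}=U$. For typical $\rho$ of any order $s<2$, every weakly stationary point of (P) is regular, simultaneously for all $u_d$, $\nu_1$ and $\nu_2$.*

*Proof.* Where $Y<0$, the first two lines of (3.1) give $\theta=0$ and $q=0$. Where $Y>0$, they say that $\dot\xi=(\upsilon_1+\upsilon_2)^D$ and $\dot\lambda=\theta$ solve (2.3) with $\dot e=\varepsilon(w)$. At a regular load, they therefore determine $\upsilon_1,\upsilon_2,\theta,\mu$ as bounded linear functions of $\varepsilon(w)$, with $\upsilon_1=\mathbb T\varepsilon(w)$ and $\theta\mu=0$.

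The third line then has a unique solution $w$. Since $\mathbb T$ is symmetric, (2.6) shows that $(\nu_1f+w,\nu_2g+w)$ is the gradient of $j$. The sign conditions on the biactive set are void. This proves the equivalence.

If $U_{\rm ad}=U$, the last line of (3.1) gives $f=-w/\nu_1\in H^1$. Theorem 2.3 with $t=1$ proves the final claim. □

The viscoplastic approximation $G_\gamma$ of Herzog et al. [2012] replaces the complementarity condition in (1.1) by

$$\lambda=\max\nolimits_\kappa\big(\gamma(1-r/|\xi|)\big).$$

Here $\max_\kappa$ is a convex, nondecreasing $C^{1,1}$ function that equals $\max\{0,\cdot\}$ outside $(-\kappa,\kappa)$, and $\kappa\to0$ as $\gamma\to\infty$. They pass to the limit along weakly convergent subsequences of adjoint states. In the present setting the derivatives converge in norm.

**Theorem 3.3.** *If all loads in a closed subspace $U_0\subset U$ are regular, then $G_\gamma\to G$ in $S^2\times V$ and $G_\gamma'\to G'$ in $\mathcal L(U,S^2\times V)$, uniformly on bounded subsets of $U_0$.*

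*Proof.* The regularized relation $\xi\mapsto p=\lambda\xi$ is monotone and $C^1$. The resulting laws $F_\gamma$ are therefore $C^1$ in $e$ and satisfy (2.2). In particular, they are strongly monotone and Lipschitz uniformly in $\gamma$, and $G_\gamma'$ is given by (2.6) with $\partial_eF_\gamma$ in place of $\mathbb T$.

Near a strain with $Y<0$, we have $F_\gamma=F$ for large $\gamma$. Near a strain with $Y>0$, apply the implicit function theorem at $1/\gamma=0$ to

$$(I+\lambda\mathbb G)\xi=(\mathbb Ce)^D,\qquad(1-\lambda/\gamma)|\xi|=r.$$

The linearization is (2.3). For large $\gamma$ the solution satisfies $\lambda>\kappa$, so it represents $F_\gamma$. Hence $F_\gamma(m,\cdot)\to F(m,\cdot)$ in $C^1$ near every strain with $Y\ne0$.

Let $\gamma_k\to\infty$, and let $\ell_k$ be bounded in $U_0$. Along a subsequence, $\ell_k\to\ell$ in $V'$, where $\ell\in U_0$ is regular. By dominated convergence, $F_{\gamma_k}(m,\varepsilon(u))\to F(m,\varepsilon(u))$ in $S$. Uniform monotonicity gives $G_{\gamma_k}(\ell_k)\to G(\ell)$.

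The tangents belonging to $G_{\gamma_k}(\ell_k)$ and to $G(\ell_k)$ thus both converge in measure to the tangent belonging to $G(\ell)$. By the proof of Proposition 2.2(b), both $G_{\gamma_k}'(\ell_k)$ and $G'(\ell_k)$ tend to $G'(\ell)$. As the sequences were arbitrary, the convergence is uniform. □

## A Construction of Probes

**Lemma A.1.** *In each of the cases (M1)–(M4), the kink set is contained in a finite union of locally closed sets, each of which has a probe at all of its points.*

*Proof.* For (M1) and (M2), take $\mathcal N=\{Y=0\}$. On this set $F$ agrees with the smooth function $\mathbb Ce$. Let $\Lambda$ and $\nu$ be the derivatives of $\mathbb Ce$ and $Y$ with respect to $(\rho,e)$ at $z_0$. Then Definition 2.4(i) holds, and $\Lambda(0,\cdot)=\mathbb C_0$ is positive definite.

*Case (M1).* Here $\Lambda(\psi,0)=0$ and $\nu(\psi,0)=-r_0\psi$. Take $v=0$ and any $\psi\ne0$.

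*Case (M2).* Here $\Lambda(\psi,e)=\mathbb C_0(e+\psi e_0^D)$ and $\nu=e_0^D:\Lambda/|e_0^D|$, where $e_0^D\ne0$. Let $\mathcal A(\partial)=\operatorname{div}\mathbb C_0\varepsilon(\cdot)$. For a nonzero $\varphi\in C_c^\infty((0,1)^d)$, put

$$\psi=\det\mathcal A(\partial)\,\varphi,\qquad v=-\operatorname{adj}\mathcal A(\partial)\operatorname{div}(\varphi\,\mathbb C_0e_0^D).$$

Then $\tau=\Lambda(\psi,\varepsilon(v))$ is divergence-free, and $\hat\psi\ne0$ a.e.

Suppose that $e_0^D:\tau\equiv0$. Then $\int\mathbb C_0^{-1}\tau:\tau=\int\tau:(\varepsilon(v)+\psi e_0^D)=0$, and so $\varepsilon(v)=-\psi e_0^D$. Fourier transformation gives $a\cdot e_0^Da=0$ for a.e. frequency $k$ and all $a\perp k$. By continuity $e_0^D=0$, a contradiction.

*Cases (M3) and (M4).* Let $F_0(\hat m,e)$ be the law without prestrain and dead load. It is semialgebraic by (1.2) and the Tarski–Seidenberg theorem. By the $C^1$ cell decomposition theorem [van den Dries, 1998, Chapter 7, Theorem 3.2], $\hat{\mathcal M}\times\mathbb S$ is a finite union of cylindrical $C^1$ cells, on each of which $F_0$ is the restriction of a $C^1$ function $\tilde F$. We order the coordinates so that $\hat m$ comes first.

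Cells are locally closed. Those with open fibers over $\hat m$ contain no kinks. On any other cell, some strain coordinates are $C^1$ functions of the preceding coordinates. The fibers are then locally described by an equation $\Gamma(\hat m,e)=0$ with $\partial_e\Gamma$ surjective.

Fix a point of such a cell. Strong monotonicity along the fiber shows that $\partial_e\tilde F$ is positive definite on $\ker\partial_e\Gamma$. Hence

$$\Lambda_0=\partial_e\tilde F+M(\partial_e\Gamma)^\top\partial_e\Gamma$$

is positive definite for large $M$. Let $\mathsf n\in\mathbb S\setminus\{0\}$ be a row of $\partial_e\Gamma$. For two points of the cell with the same $\hat m$ that tend to the fixed point, $\partial_e\Gamma\,(e-e')=o(|e-e'|)$. Therefore

$$|F_0(\hat m,e)-F_0(\hat m,e')-\Lambda_0(e-e')|+|\mathsf n:(e-e')|=o(|e-e'|).$$

This gives Definition 2.4(i) in both constructions below.

For (M4), let $\mathcal N$ consist of the points for which $(\hat m,e)$ lies in the cell. Put $\Lambda(\psi,e)=\Lambda_0e+\psi$ and $\nu(\psi,e)=\mathsf n:e$. Take $v$ with $\varepsilon(v)=\mathsf n$ on a small ball, and $\psi=-\Lambda_0\varepsilon(v)$.

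For (M3), let $\mathcal N$ consist of the points for which $(\hat m,e-\rho)$ lies in the cell. Put $\Lambda(\psi,e)=\Lambda_0(e-\psi)$ and $\nu(\psi,e)=\mathsf n:(e-\psi)$. Take $v=0$ and $\psi=-\Lambda_0^{-1}\tau$, where $\tau\in C_c^\infty((0,1)^d;\mathbb S)$ is divergence-free and equals $\Lambda_0\mathsf n$ on a small ball.

To construct $\tau$, it suffices by linearity to attain the value $a\otimes a$ for a unit vector $a$. Choose a unit vector $a'\perp a$, and $\varphi\in C_c^\infty((0,1)^d)$ equal to $(a'\cdot x)^2/2$ on the ball. The Airy field

$$\partial_{a'}^2\varphi\;a\otimes a+\partial_a^2\varphi\;a'\otimes a'-\partial_a\partial_{a'}\varphi\,(a\otimes a'+a'\otimes a)$$

has the required properties. □
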